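# The Best Coverage Accuracy of the Spline Confidence Band for a Hölder Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

A two-sided confidence band for a density on $[0,1]$ is built from the derivative of the cubic spline that interpolates the empirical distribution function on $N$ equal cells. The density is bounded away from zero and Hölder of order $\alpha\le1$. For undersmoothed bands with $N=o(n/\log^3n)$, the coverage probability is expanded to second order. Besides a square, the expansion contains a Moreau envelope of the bias, which can have fractional order. As a consequence, over all nonrandom $N=o(n/\log^3 n)$ and all nonrandom critical values, the least worst-case coverage error has exact order $n^{-2\alpha/(3+\alpha)}(\log n)^{(4+5\alpha)/(3+\alpha)}$ for $\alpha<1$, and $n^{-1/2}(\log n)^{5/2}$ for $\alpha=1$. The Gaussian critical value attains these orders.

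**Keywords:** Spline Estimator, Confidence Band, Coverage Error, Gaussian Process, Lower Bound

## 1. Introduction

Confidence bands for a density go back to Smirnov [1] for histograms and to Bickel and Rosenblatt [2] for kernel estimators. The spline estimator was introduced in [3] and studied further by Lii [4]. Muminov and Soatov [5] coupled its normalized deviation with a nonstationary Gaussian process, in order to calibrate a band by the maximum of that process. Maxima of such processes are treated in [6]. We determine how accurate this band can be made.

Polynomial bounds for the error of such approximations were obtained by Konakov and Piterbarg [7] and by Chernozhukov, Chetverikov and Kato [8]. The closest work is that of Konakov, Panov and Piterbarg [9], who treat projection estimators over the same Hölder classes as we do. Their bound, like the one that follows from the coupling in [5], is linear both in $(nh)^{-1/2}$ and in the standardized bias, where $h=1/N$. Such a bound cannot be smaller in order than $n^{-\alpha/(2+2\alpha)}$.

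For a two-sided interval at a single point, both linear terms cancel and their squares remain; see Hall [10] and, for worst-case rates in regression, [11]. Edgeworth expansions for maxima of finitely many sums are given in [12-14]. In particular, Jirak and Peer [14] prove that the odd terms cancel for the absolute maximum. They assume Cramér's condition and correlations bounded away from one, and there is no bias in their model. Here the data are lattice counts, the maximum is over a continuum, and the bias need not be differentiable.

These results suggest that the coupling bound can be squared, which would give the exponent $\alpha/(1+\alpha)$. We show that for densities with bounded derivative, as in [5], it can be squared and no further improvement is possible. For $\alpha<1$ the suggestion is false, and the exact exponent is $2\alpha/(3+\alpha)$. For $\alpha=1/2$, for example, coupling gives $1/6$, squaring would give $1/3$, and the truth is $2/7$. The lower bounds cover every nonrandom critical value and every $N=o(n/\log^3n)$. We claim nothing about data-dependent choices or about larger $N$, for which the coupling bound on the coverage error no longer tends to zero.

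The new exponent arises because a peak of the noise can move slightly to a point where the bias is less favorable. This effect has the same sign for the upper and the lower boundary of the band, so it does not cancel. It is measured by an envelope in the sense of Moreau [15]. The balance between a parabola and a rough function is familiar from cube root asymptotics [16]. The proof also uses Hotelling's tube coordinates [17], the Chen-Stein method with declumping [18], and Prékopa's theorem that marginals of log-concave functions are log-concave [19]. One convexity estimate in Lemma 6 is related to Ota's bounds for near-maximizers of Gaussian processes [20].

Section 2 describes the estimator and states the two theorems and the lemmas. Section 3 contains the proofs.

## 2. Results

Let $X_1,\dots,X_n$ be independent with density $f$ on $[0,1]$, and let $F_n$ be their empirical distribution function. Let $S_n$ be the cubic spline that agrees with $F_n$ at the points $kh$, $0\le k\le N$, and satisfies $S_n'(0)=F_n(h)/h$ and $S_n'(1)=(1-F_n(1-h))/h$. Put $m=nh$ and $\ell=\log n$.

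We use the variable $t=x/h$ and call $[j,j+1]$ cell $j$. Let $\nu_j$ be the number of observations in $(jh,(j+1)h]$, and let $\lambda_j=E\nu_j$. Then $S_n'(ht)=m^{-1}\sum_{j=0}^{N-1}E_j(t)\nu_j$ with nonrandom functions $E_j$. Put $\sigma_N^2=\sum_jE_j^2$, and with independent standard normal $Z_j$ set
$$\xi(t)=\sqrt m\,\frac{S_n'(ht)-f(ht)}{\sigma_N(t)\sqrt{f(ht)}},\qquad b(t)=E\xi(t),\qquad \eta(t)=\frac{\sum_jE_j(t)Z_j}{\sigma_N(t)},$$
$$\xi_n=\max_{[0,N]}|\xi|,\qquad H_N(u)=P\Big(\max_{[0,N]}|\eta|\le u\Big).$$
Here $\xi_n$ and $\eta$ are the statistic and the Gaussian process of [5]. The band with critical value $u$ covers $f$ exactly when $\xi_n\le u$.

The function $S_n'(ht)$ is a $C^1$ quadratic spline with cell means $\nu_j/m$. A piecewise quadratic function $B$ with cell means $y_j$ and knot values $B_j$ has the form
$$B(j+r)=B_j(1-r)(1-3r)+B_{j+1}r(3r-2)+6y_jr(1-r),\qquad 0\le r\le1.\tag{1}$$
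It is $C^1$ if and only if $B_{j-1}+4B_j+B_{j+1}=3(y_{j-1}+y_j)$. On the whole line, the bounded solution is
$$B_j=\frac{1-\sigma}{2}\sum_{k\ge0}\sigma^k(y_{j+k}+y_{j-1-k}),\qquad \sigma=\sqrt3-2.\tag{2}$$
Write the resulting spline as $\sum_{j\in\mathbb Z}e_j(t)y_j$, and define
$$a_j=e_j\Big/\Big(\sum_ke_k^2\Big)^{1/2},\qquad v=\Big(\sum_j(a_j')^2\Big)^{1/2},\qquad \kappa=\sum_ja_j^3,\qquad \bar v=\int_0^1v(t)\,dt.$$
The functions $v$ and $\kappa$ are continuous with period 1. By (2), $\kappa(0)>0$, and by Lemma 4 below, $v>0$. Put
$$\Lambda=\Lambda(u)=\frac{N\bar v}{\pi}e^{-u^2/2},\qquad \delta=\sqrt m\,h^\alpha,\qquad \zeta=\big(\delta/\sqrt\ell\big)^{1/(2-\alpha)},$$
$$\omega^2=\frac{\ell^3}{m}+\ell\delta^2,\qquad \rho=\omega^2+\ell\zeta^2.$$

Fix $0<\alpha\le1$, $L>0$ and $0<C_0<1$. We use the following conditions.

1) $f$ belongs to the class $\mathcal F_\alpha$ of densities on $[0,1]$ with $f\ge C_0$ and $|f(x)-f(y)|\le L|x-y|^\alpha$.

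2) $m/\ell^3\to\infty$ and $\delta\le\ell^{-2}$.

3) $u>0$, and $\Lambda(u)$ stays in a fixed compact subset of $(0,\infty)$.

The letters $c$ and $C$ denote positive constants that depend only on fixed parameters. All remainders are uniform in $f$, in $u$ and in the position of the cells.

The two terms of the expansion are
$$Q(t)=\frac12\left(\frac{u^3\kappa(t)}{6\sqrt{mf(ht)}}+u\,b(t)\right)^2$$
and $R=(R_++R_-)/2$, where
$$R_\pm(t)=\max_{0\le s\le N}\Big\{\pm u\,\big(b(s)-b(t)\big)-\tfrac12u^2v(t)^2(s-t)^2\Big\}.$$

**Theorem 1.** Under conditions 1)-3) we have $0\le Q\le C\omega^2$, $0\le R\le C\ell\zeta^2$, $H_N(u)=e^{-\Lambda}+o(1)$, and
$$H_N(u)-P_f(\xi_n\le u)=\frac{\Lambda e^{-\Lambda}}{N\bar v}\int_0^N\big(Q(t)+R(t)\big)v(t)\,dt+o(\rho).\tag{3}$$

Fix a level $\gamma\in(0,1)$, define $u_\gamma$ by $H_N(u_\gamma)=\gamma$, and put
$$\mathcal E_n(N,u)=\sup_{f\in\mathcal F_\alpha}|P_f(\xi_n\le u)-\gamma|,\qquad
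\Delta_n=\begin{cases}n^{-2\alpha/(3+\alpha)}\,\ell^{(4+5\alpha)/(3+\alpha)},&\alpha<1,\\ n^{-1/2}\,\ell^{5/2},&\alpha=1.\end{cases}$$

**Theorem 2.** The following statements hold for all large $n$.

(a) Under condition 2),
$$c\rho\le\inf_u\mathcal E_n(N,u)\le\mathcal E_n(N,u_\gamma)\le C\rho.$$

(b) For every sequence $N=o(n/\ell^3)$ we have $\inf_u\mathcal E_n(N,u)\ge c\Delta_n$. If $m\asymp\ell^3/\Delta_n$, then $\mathcal E_n(N,u_\gamma)\le C\Delta_n$.

(c) Let $\alpha<1$, let condition 2) hold, and let $\delta\le n^{-\varepsilon}$ for some fixed $\varepsilon>0$. For a small constant $c_*>0$, the fixed density
$$f_*(x)=1+c_*\sum_{k\ge1}2^{-k\alpha}\cos(2^{k+1}\pi x)$$
belongs to $\mathcal F_\alpha$ and satisfies $\gamma-P_{f_*}(\xi_n\le u_\gamma)\asymp\rho$.

For $\alpha=1$ the lower bounds use only smooth densities. They therefore hold for the continuously differentiable densities of [5] with $|f'|\le L$. Coupling gives a coverage error of order $\omega$, whose least value for $\alpha=1$ has order $\Delta_n^{1/2}$.

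The proofs rest on six lemmas. We call an event *negligible* if its probability is $O(n^{-5})$.

**Lemma 1.** For every $N$ we have $\sum_jE_j=1$, $c\le\sigma_N\le C$, and
$$|E_j(t)|\le C|\sigma|^{|t-j|},\qquad |E_j(t)-e_j(t)|\le C|\sigma|^{\min(t,N-t)}.$$
Under condition 1) we have $|b|\le C\delta$, $|b(s)-b(t)|\le C\delta|s-t|^\alpha$, and
$$b(s)-b(t)=-\sqrt m\,\frac{f(hs)-f(ht)}{\sigma_N(t)\sqrt{f(ht)}}+O\big(\delta|s-t|+\delta h^\alpha|s-t|^\alpha\big).\tag{4}$$

The next lemma is a version of the theorem of [5].

**Lemma 2.** Let $N\le n$ and let condition 1) hold. There is a coupling such that, outside a negligible event,
$$\max|\xi-\eta|\le C\big(\ell/\sqrt m+\sqrt{h\ell}+h^\alpha\sqrt\ell\big)+\max|b|.$$

In the remaining lemmas conditions 1)-3) are assumed. They imply
$$n^{1/3}\le N\le n,\qquad u\asymp\sqrt\ell,\qquad e^{-u^2/2}\asymp h,\qquad \ell^2h\le\ell^2h^\alpha\le\omega^2\le\rho\to0.\tag{5}$$
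Put $\chi=\omega^2/\ell$, $M=\lceil20\ell\rceil$ and $\mathcal I=\{M,\dots,N-M-1\}$. For $i\in\mathcal I$ define
$$G_i=\max_{t\in[i,i+1]}\Bigg|\sum_{|j-i|\le M}a_j(t)\frac{\nu_j-\lambda_j}{\sqrt{mf(ht)}}+b(t)\Bigg|,\qquad 
G_i^0=\max_{t\in[i,i+1]}\Bigg|\sum_{|j-i|\le M}a_j(t)Z_j\Bigg|.$$
By Lemma 1, outside a negligible event these differ by at most $n^{-5}$ from the maxima of $|\xi|$ and $|\eta|$ on cell $i$, for all $i\in\mathcal I$.

Let $P^*$ be the law under which the $\nu_j$ are independent Poisson variables with means $\lambda_j$. For a set $U$ of $O(\ell)$ cells put $T_U=\sum_{j\in U}(\nu_j-\lambda_j)/\sqrt{m\ell}$.

**Lemma 3.** (a) On any cell, the maxima of $|\xi|$ and $|\eta|$ exceed $u$ with probability $O(h\sqrt\ell)$.

(b) Under both $P$ and $P^*$, $E[e^{|T_U|};G_i>u]\le Ch\sqrt\ell$.

(c) There is a fixed integer $D_0\ge2$ such that, for $|i-j|\ge D_0$,
$$P(G_i^0>u-1/u,\ G_j^0>u-1/u)\le C\ell h^{16/9}.$$

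(d) Let $Z$ be standard normal in dimension $O(\ell)$. Let $G$ be positively homogeneous of degree one, and let $A$ be a set with $sA\subset A$ for all $s\ge1$. Then, for $0\le x\le1$,
$$P(Z\in A,\ |G(Z)-u|\le x)\le Cx\sqrt\ell\,P(Z\in A)+O(n^{-5}).$$

Now fix an integer $D\ge1$, put $d=D+2$, and take a window $J=[i,i+D]\subset[M,N-M]$. By (1) and (2), the spline on $J$ depends on $(y_j)$ only through
$$z=\Big(c_\sigma\sum_{k\ge0}\sigma^ky_{i-1-k},\ y_i,\dots,y_{i+D-1},\ c_\sigma\sum_{k\ge0}\sigma^ky_{i+D+k}\Big),\qquad c_\sigma=\sqrt{1-\sigma^2}.\tag{6}$$
These $d$ linear forms are orthonormal. Hence $\sum_ja_j(t)y_j=\langle\mathbf a(t),z\rangle$ on $J$, where $|\mathbf a|=1$ and $|\mathbf a'|=v$. Up to a shift of $t$, the curve $\mathbf a$ depends only on $D$. Put $\mu(z)=\max_J|\langle\mathbf a(t),z\rangle|$.

**Lemma 4.** (a) On $J$ we have $v\ge c$, $|\mathbf a(s)-\mathbf a(t)|\ge c|s-t|$, $|\mathbf a(s)+\mathbf a(t)|\ge c$ and $\mathbf a_1^2+\mathbf a_d^2\ge c$. The function $\mu$ is a norm. For almost every $z$ there is a unique pair $(\iota,\tau)\in\{\pm1\}\times J$ with $\mu(z)=\iota\langle\mathbf a(\tau),z\rangle$.

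(b) Let $Z$ be standard normal in $\mathbb R^d$. As $u\to\infty$,
$$P(\mu(Z)>u)\sim D\bar v\,e^{-u^2/2}/\pi.$$
Given $\mu(Z)>u$, the pair $(\iota,\tau)$ converges in total variation to a uniform sign and an independent point with density $v/(D\bar v)$, and $Z/u-\iota\mathbf a(\tau)\to0$ in probability.

Put $m_*=mf(hi)$. Let $Y$ be the vector (6) with $y_j=(\nu_j-\lambda_j)/\sqrt{m_*}$ for $i-M\le j<i+D+M$, and $y_j=0$ otherwise. Put $\kappa_k=m_*^{-1/2}$ for $1<k<d$, and $\kappa_1=\kappa_d=m_*^{-1/2}c_\sigma^3/(1-\sigma^3)$. Then
$$\sum_k\kappa_k\mathbf a_k(t)^3=\kappa(t)/\sqrt{m_*}.\tag{7}$$
With $\varphi$ the standard normal density, define
$$\psi_k(y)=\varphi(y)\exp\{\kappa_k(y^3-3y)/6\},\qquad |y|\le10\sqrt\ell,$$
and continue $\log\psi_k$ by its tangent lines. Let $\psi(z)=\prod_k\psi_k(z_k)$ and
$$K(x)=\{z:\ |\langle\mathbf a(t),z\rangle+b(t)|\le x\ \text{ for all }t\in J\}.$$
Note that $K(u)=\{\mu_b\le u\}$, where
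$$\mu_b(z)=\max_{t\in J,\ \pm}\ \frac{\pm\langle\mathbf a(t),z\rangle}{1\mp b(t)/u}.$$

**Lemma 5.** Uniformly in $x$,
$$P^*(Y\notin K(x))=(1+O(\chi))\int_{K(x)^c}\psi\,dz+O(n^{-5}).$$

**Lemma 6.** We have
$$\int_{K(u)^c}\psi\,dz=P(\mu(Z)>u)+\frac{e^{-u^2/2}}{\pi}\int_J(Q+R)v\,dt+o(h\rho).$$

## 3. Proofs of the Main Results

**Proof of Lemma 1.** The difference $E_j-e_j$ has zero cell means on $[0,N]$. Its value at knot $k$ therefore has the form $A\sigma^k+A'\sigma^{N-k}$. The boundary conditions and (2) give $A=O(|\sigma|^j)$ and $A'=O(|\sigma|^{N-j})$. With (1), this proves both bounds on $E_j$. The derivatives of $E_j$ on each cell decay in the same way.

Constants are reproduced, so $\sum E_j=1$ and $\sum E_j'=0$. Together with the exponential decay, this gives $c\le\sigma_N\le C$. Since $\lambda_j/m=f(ht)+O(h^\alpha(1+|t-j|))$, it also shows that $ES_n'(ht)-f(ht)$ and $\frac{d}{dt}ES_n'(ht)$ are both $O(h^\alpha)$. The assertions about $b$ follow. ∎

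**Proof of Lemma 2.** Let $F$ be the distribution function of $f$. By [21], there is a Wiener process $W$ such that, outside a negligible event,
$$\sup_x\big|n(F_n(x)-F(x))-\sqrt n\,\big(W(F(x))-F(x)W(1)\big)\big|\le C\ell.$$
Let $Z_j$ be the standardized increments of $W\circ F$ over the cells. Outside a negligible event, $W(1)$ and all the $Z_j$ are $O(\sqrt\ell)$, and
$$\nu_j-\lambda_j=\sqrt{\lambda_j}\,Z_j+O\big(\ell+\sqrt{mh\ell}\big).$$
Insert this into $\xi$ and apply Lemma 1. ∎

**Proof of Lemma 3.** On a cell, a quadratic polynomial divided by $\sigma_N$, or by $(\sum e_k^2)^{1/2}$, has second derivative at most $C$ times its maximum modulus. Its maximum modulus on a uniform grid of $\lceil u\rceil+1$ points, including the endpoints, is therefore at least $1-Cu^{-2}$ times the true maximum.

Since $|b|\le C/u$ and $h^\alpha\le C/u^2$, an exceedance by $\xi$ or $G_i$ forces one of $O(u)$ linear forms $V=\sum c_j(\nu_j-\lambda_j)$ to exceed $u-C/u$. Here $\sum c_j^2\lambda_j\le1+Ch^\alpha$ and $\sum|c_j|\le C/\sqrt m$. Under both $P$ and $P^*$,
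$$\log E\exp\sum_j\theta_j(\nu_j-\lambda_j)\le\sum_j\lambda_j(e^{\theta_j}-1-\theta_j).$$
Hence $E\exp(uV\pm T_U)\le Ce^{u^2/2}$. Markov's inequality gives (b) and the first part of (a). The proof for $\eta$ is the same.

For (c), choose $D_0$ so that the covariances between the two cells are at most $1/8$ in modulus. The event then forces one of $O(\ell)$ centered normal variables, each of variance at most $9/4$, to exceed $2u-C/u$. Each does so with probability $O(e^{-8u^2/9})=O(h^{16/9})$.

For (d), discard the negligible event $|Z|>C\sqrt\ell$ and condition on $Z/|Z|$. The event confines $|Z|$ to an interval of length $O(x)$, and the whole ray beyond the left endpoint lies in $A$. The hazard rate of $|Z|$ at $s$ is at most $1+s$ in every dimension, which proves the bound. ∎

**Proof of Lemma 4.** (a) By (2), the coordinates $z_1$ and $z_d$ enter the knot values $(B_j,B_{j+1})$ of any cell of $J$ through nonzero multiples of $(1,\sigma)$ and $(\sigma,1)$. These two vectors are linearly independent. The first two polynomials in (1) have no common zero, so $\mathbf a_1$ and $\mathbf a_d$ have no common zero.

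The same independence shows that the map from $z$ to the spline on $J$ is injective. Thus $\mu$ is a norm, and the map is onto the $d$-dimensional space of $C^1$ quadratic splines on $J$. That space contains the functions $1$ and $t$. So evaluations at distinct points are not proportional, and differentiation at a point is not proportional to evaluation there. This gives $\mathbf a(s)\ne\pm\mathbf a(t)$ for $s\ne t$, and $\mathbf a'\ne0$. The stated inequalities follow by compactness. Finally, $\mu$ is differentiable almost everywhere, and its gradient $\iota\mathbf a(\tau)$ determines $(\iota,\tau)$.

(b) Write $z=\iota(\mu\mathbf a(\tau)+w)$ with $w\perp\mathbf a(\tau)$. Since $\mathbf a'$ is Lipschitz,
$$\mu-\iota\langle\mathbf a(s),z\rangle=\frac\mu2|\mathbf a(s)-\mathbf a(\tau)|^2-(s-\tau)\langle\mathbf a'(\tau),w\rangle+O\big(|w|(s-\tau)^2\big).\tag{8}$$
The linear term in (8) is zero if $\tau$ is interior, and nonnegative if $\tau$ is an endpoint of $J$.

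Fix a small $c_0>0$. By (a) and the computation (8), every point of this form with $w\perp\mathbf a(\tau),\mathbf a'(\tau)$ and $|w|\le c_0\mu$ has $(\iota,\tau)$ as its unique maximizer. For noninteger $\tau$ we thus have coordinates on the cone $\mathcal C=\{|w|\le c_0\mu\}$, with Jacobian $\mu v(\tau)(1+O(|w|/\mu))$. For each sign, the normal law in these coordinates is
$$\big(1+O(|w|/\mu)\big)\,v(\tau)\,d\tau\cdot\frac{\mu e^{-\mu^2/2}}{2\pi}\,d\mu\cdot\varphi_{d-2}(w)\,dw,$$
where $\varphi_{d-2}$ is the standard normal density in dimension $d-2$.

On the rest of $\{\mu>u\}$, either $\tau$ is an integer or $|z|^2>(1+c_0^2)u^2$. Both events have probability $o(e^{-u^2/2})$. This proves (b). ∎

**Proof of Lemma 5.** *Step 1: one coordinate.* Under $P^*$ the coordinates of $Y$ are independent. For complex $s=O(\sqrt m)$, the cumulant generating function of $Y_k$ satisfies
$$\Gamma(s)=s^2/2+\kappa_ks^3/6+O(h^\alpha|s|^2+|s|^4/m).$$
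Let $T=\pi\sqrt{m_*}$ for $1<k<d$, and $T=\pi\sqrt{m_*}/c_\sigma$ for $k=1,d$. Put
$$p_k(y)=\frac1{2\pi}\int_{-T}^Te^{\Gamma(\mathrm i\theta)-\mathrm i\theta y}\,d\theta.$$
The Poisson summand with the largest coefficient gives $\operatorname{Re}\Gamma(y+\mathrm i\theta)\le\Gamma(y)-c\theta^2$ for $|y|\le10\sqrt\ell$ and $|\theta|\le T$. We may therefore move the contour to $s=y+\mathrm i\theta$, with error $O(e^{C\ell-cm})$. On the new contour, the part $|\theta|>\chi^{-1/12}$ contributes $O(\chi\varphi(y))$. On the remaining part,
$$\Gamma(s)-sy=-\frac{y^2+\theta^2}2+\frac{\kappa_ky^3}6+\frac{\kappa_k}6\big(3\mathrm iy^2\theta-3y\theta^2-\mathrm i\theta^3\big)+O\big(\chi(1+\theta^4)\big).$$
The third term is $O(\sqrt\chi(1+|\theta|^3))$. Expanding its exponential to first order and integrating gives
$$p_k(y)=\psi_k(y)(1+O(\chi)),\qquad|y|\le10\sqrt\ell.\tag{9}$$

For $1<k<d$, Fourier inversion gives $P^*(Y_k=y)=p_k(y)/\sqrt{m_*}$ at the lattice points.

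For $k=1,d$, the geometric tail of the spline removes the lattice structure. If $T<|\theta|\le n^{12}$, then $\pi|\sigma|<|\theta c_\sigma\sigma^j|/\sqrt{m_*}\le\pi$ for some $j<M$. Hence $|e^{\Gamma(\mathrm i\theta)}|\le e^{-cm}$. Enclose the indicator of a bounded interval $I$ between trapezoidal functions with edges of width $n^{-6}$. Their Fourier transforms are $O(n^6\theta^{-2})$, and $|p_k|\le C$. Parseval's identity then gives
$$P^*(Y_k\in I)=\int_Ip_k\,dy+O(n^{-6}).$$

The complement of the cube $[-10\sqrt\ell,10\sqrt\ell]^d$ has mass $O(n^{-5})$ under all the measures involved. Inside the cube, each line meets $K(x)^c$ in at most two intervals. We may thus replace the laws of $Y_1$ and $Y_d$ by $p_1$ and $p_d$ and use (9). This proves the lemma with Riemann sums of step $m_*^{-1/2}$ in place of the integrals over the $D$ middle coordinates.

*Step 2: the Riemann sums.* Each $\psi_k$ is bounded and log-concave, with $|\psi_k'|\le C\sqrt\ell\,\psi_k$ and $|\psi_k''|\le C\ell\psi_k$. Fix all middle coordinates except $y=z_k$. Let $\Psi(y)$ be the probability of the planar section of $K(x)$ under the density proportional to $\psi_1(z_1)\psi_d(z_d)$. By Prékopa's theorem, $\Psi$ is log-concave.

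The function $\Psi$ is also Lipschitz with constant $C$. Indeed, since $\mathbf a_1^2+\mathbf a_d^2\ge c$, changing $y$ by $s$ moves each line bounding the section by $O(|s|)$. If a point is lost from the section, then by convexity one of its four translates by $C|s|$ along the axes lies outside the original section. Such points have probability $O(|s|)$.

Let $V\ge0$ be bounded, first nonincreasing and then nondecreasing. Its upper level sets are unions of at most two half-lines, so
$$\int\psi_k\,|dV|\le\int|\psi_k'|V\,dy\le C\sqrt\ell\int\psi_kV\,dy.\tag{10}$$
Put $\tilde\Psi=\max(\Psi,n^{-6})$ and $I_0=\int\psi_k(1-\tilde\Psi)\,dy$. On the interval $\{\Psi>n^{-6}\}$, log-concavity gives the inequality of measures
$$d\Psi'\le(\Psi'^2/\Psi)\,dy\le C|d\log\Psi|.$$
At the endpoints of this interval, $\tilde\Psi'$ jumps by at most $C$. Apply (10) to $-\log\tilde\Psi$, which is at most $C\ell(1-\tilde\Psi)$, and to the indicator of $\{\Psi\le n^{-6}\}$. We obtain
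$$\int\psi_k\,(d\tilde\Psi')_+\le C\ell^{3/2}I_0.$$
Applying (10) to $1-\tilde\Psi$ gives
$$\Big|\int\psi_k\,d\tilde\Psi'\Big|\le\int|\psi_k'\tilde\Psi'|\,dy\le C\ell I_0.$$
Consequently the derivative of $\psi_k(1-\tilde\Psi)$ has total variation at most $C\ell^{3/2}I_0$.

The error of the trapezoidal rule is at most the squared step times this variation, and so it is $O(\chi I_0)$. Passing from $\tilde\Psi$ to $\Psi$ costs $O(n^{-6})$. Replacing the $D$ sums one after another completes the proof. ∎

**Proof of Lemma 6.** Put $\beta=b/u$ and $\epsilon=\delta/\sqrt\ell=\zeta^{2-\alpha}$. Write $E_u$ for expectation given $\mu(Z)>u$. By the definition of $\mu_b$,
$$\log\frac{\mu_b(z)}{\mu(z)}=\iota\beta(\tau)+r(z)+O(\epsilon^2),\tag{11}$$
where
$$r(z)=\max_{\iota',s}\big\{\log(1-g)+\iota'\beta(s)-\iota\beta(\tau)\big\},\qquad g=1-\frac{\iota'\langle\mathbf a(s),z\rangle}{\mu(z)}\ge0.$$
The maximum is over $\iota'=\pm1$ and $s\in J$ with $g<1$. The function $r$ depends only on $z/|z|$, and $0\le r\le C\epsilon$.

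*Step 1: the envelope.* We show that
$$E_u|u^2r(Z)-R_\iota(\tau)|=o(\ell\zeta^2).\tag{12}$$
Take a maximizing pair $(\iota',s)$, and put $x=|\iota'\mathbf a(s)-\iota\mathbf a(\tau)|$. By Lemmas 1 and 4(a),
$$r\le C\epsilon x^\alpha-g.\tag{13}$$

On the cone $\mathcal C$ we have $g\ge cx^2$. This follows from (8) if $\iota'=\iota$, and from $|\mathbf a(s)+\mathbf a(\tau)|\ge c$ otherwise. So (13) gives $r\le C\zeta^2$ and $x\le C\zeta$. In particular, $\iota'=\iota$ and $|s-\tau|\le C\zeta$. By Lemma 1, the maximum defining $R_\iota(\tau)$ is also attained within $C\zeta$ of $\tau$, and it is at most $C\ell\zeta^2$.

Suppose in addition that $\tau$ is farther than $C\zeta$ from the ends of $J$. Then (8) gives, for $\iota'=\iota$ and all $|s-\tau|\le C\zeta$,
$$-\log(1-g)=\tfrac12v(\tau)^2(s-\tau)^2+O\big(\zeta^3+\zeta^2|w|/\mu\big).$$
Hence $|u^2r-R_\iota(\tau)|\le C\ell\zeta^2(\zeta+|w|/\mu)$. By Lemma 4(b), the cone $\mathcal C$ contributes $o(\ell\zeta^2)$ to (12).

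Outside $\mathcal C$, the conditional density of $Z/|Z|$ with respect to the uniform law is at most
$$P\big(|Z|^2>(1+c_0^2)u^2\big)\big/P(\mu(Z)>u)=o(1).$$
It therefore suffices to prove the unconditional bound $Er(Z)\le C\zeta^2$.

Since $\epsilon x^\alpha\le\zeta^2+\zeta x$, inequality (13) gives $r\le C_1\zeta^2+C_1\zeta x-g$. Let $Z'$ be an independent copy of $Z$, and let $\theta=\sqrt{2\pi}\,C_1\zeta$. Keeping only the pairs $(\iota,\tau)$ and $(\iota',s)$ in the maximum that defines $\mu$, we find
$$E\mu(z+\theta Z')-\mu(z)\ge\theta x/\sqrt{2\pi}-g\mu(z).$$
For $|z|\le1$ the right side is at least $r(z)-C_1\zeta^2$. The left side is nonnegative for every $z$, by Jensen's inequality. Its mean over $z=Z$ equals $(\sqrt{1+\theta^2}-1)E\mu(Z)=O(\zeta^2)$. Thus $E[r(Z);|Z|\le1]\le C\zeta^2$. Since $r(Z)$ is independent of $|Z|$, (12) follows.

*Step 2: the integral.* Put $\vartheta=\mu/\mu_b$. The map $z\mapsto\vartheta(z)z$ carries $\{\mu>u\}$ onto $K(u)^c$ and has Jacobian $\vartheta^d$. Let $q(z)=\sum_k\kappa_k(z_k^3-3z_k)/6$. Then
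$$\int_{K(u)^c}\psi\,dz=E\big[e^{\Xi};\ \mu(Z)>u,\ |Z|\le5\sqrt\ell\,\big]+O(n^{-5}),$$
where $\Xi=d\log\vartheta+(1-\vartheta^2)|Z|^2/2+q(\vartheta Z)$. By (11), on the region of integration $\Xi=\Xi_1+\Xi_2+O(\chi)$, with
$$\Xi_1=(|Z|^2-d)\,\iota\beta(\tau)+q(Z),\qquad \Xi_2=(|Z|^2-d)\,r(Z).$$
Both terms are $O(\omega)$, so
$$e^\Xi=1+\Xi_1+\tfrac12\Xi_1^2+\Xi_2(1+O(\omega))+o(\omega^2).$$

The term $\Xi_1$ is odd in $Z$ and the region is symmetric, so $\Xi_1$ integrates to zero. By (7), Lemma 4(b) and bounded convergence, $\Xi_1^2/2$ may be replaced by $Q(\tau)$ with conditional mean error $o(\omega^2)$. By (12) and Lemma 4(b), $\Xi_2$ may be replaced by $R_\iota(\tau)$ with conditional mean error $o(\ell\zeta^2)$. The total variation convergence of $(\iota,\tau)$ now gives the lemma. ∎

**Proof of Theorem 1.** The bounds on $Q$ and $R$ follow from Lemma 1. By (5), terms of order $\chi$ or $h\ell^{3/2}$ are $o(\rho)$.

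*Step 1: one window.* Let $G_J$ and $G_J^0$ be the maxima of $G_k$ and $G_k^0$ over the cells of $J$. Outside a $P^*$-negligible event,
$$G_J=\max_J|\langle\mathbf a(t),Y\rangle+b(t)|+O(h^\alpha\sqrt\ell).$$
Likewise $G_J^0=\mu(Z)+O(n^{-5})$ outside a negligible event, for a standard normal $Z$.

For $0\le x\le2/u$, the set $K(u+x)\setminus K(u-x)$ lies in $\{|\mu_b-u|\le2x,\ \mu>u-C/u\}$. On the cube, $\psi$ is at most $C$ times the normal density. By Lemmas 3(d) and 4(b), this set has $\psi$-mass $O(hx\sqrt\ell+n^{-5})$. Lemmas 5 and 6 now give, for $0\le x\le1/u$,
$$P^*(G_i>u)\le Ch,\qquad P^*(|G_i-u|\le x)\le Ch(x\sqrt\ell+\chi),\tag{14}$$
$$P^*(G_J>u)-P(G_J^0>u)=\frac{e^{-u^2/2}}\pi\int_J(Q+R)v\,dt+o(h\rho).\tag{15}$$
The bounds (14) also hold for $G_i^0$.

*Step 2: fixed sample size.* Let $U$ be a set of $O(\ell)$ cells. Denote its probability by $\pi_U$ and its total count by $k$. The likelihood ratio of the counts in $U$, under $P$ relative to $P^*$, is
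$$\frac{\mathrm{Poi}(n(1-\pi_U))\{n-k\}}{\mathrm{Poi}(n)\{n\}}.$$
By Stirling's formula it is at most $C$, and it equals $1+O(h\ell(1+T_U^2))$.

Hence (14) also holds under $P$. For $|i-j|>2M$ the variables $G_i$ and $G_j$ are independent under $P^*$, so $P(G_i>u,G_j>u)\le Ch^2$. By Lemma 3(b), every event $A\subset\{G_i>u\}$ determined by the counts in $U$ satisfies
$$|P(A)-P^*(A)|\le Ch^2\ell^{3/2}.\tag{16}$$

*Step 3: Poisson approximation.* Call $i\in\mathcal I$ an exceedance if $G_i>u$. Let $I_i$ indicate that $i$ is an exceedance and that $[i-2M,i)$ contains none. Put $p_i=EI_i$, $\mathcal N=\sum I_i$ and $\lambda=\sum p_i$. By Lemma 3(a) for the $2M$ outer cells, and by (14) with $x=n^{-5}$,
$$P(\xi_n\le u)=P(\mathcal N=0)+o(\rho).$$

There is a function $\Theta$ with $|\Theta|\le1$ and $\lambda\Theta(k+1)-k\Theta(k)=1\{k=0\}-e^{-\lambda}$; see [18]. Let $V_i$ be computed like $\mathcal N$ after deleting all exceedances in $[i-4M,i+4M]$. Then $P(\mathcal N\ne V_i)\le Ch\ell$. If $I_i=1$ and there is no exceedance $j$ with $2M<|j-i|\le6M$, then $\mathcal N=V_i+1$. Thus
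$$P(\mathcal N=0)-e^{-\lambda}=-\sum_i\operatorname{Cov}\big(I_i,\Theta(V_i+1)\big)+O(h\ell).\tag{17}$$

Let $U$ consist of the cells within distance $3M$ of $i$, and let $k_U$ be their total count. The variable $I_i$ depends only on counts inside $U$, and $V_i$ only on counts outside $U$. They are therefore independent given $k_U$. Put $\Phi(k)=E[\Theta(V_i+1)\mid k_U=k]$. Outside a negligible event, $|k_U-n\pi_U|\le C\ell\sqrt m$, and we take $k$ in this range.

Given $k_U=k+1$, the outside counts are multinomial with means $\lambda_j(1+\theta)$, where $|\theta|\le C\ell\sqrt m/n$. Let $|j-i|>4M$, and let $U'$ be the set of cells that determine $G_j$. As in Step 2, the conditional law of the counts in $U'$ has density at most $C\exp(\theta\sqrt{m\ell}\,T_{U'})$ with respect to $P^*$. This density is bounded when $|T_{U'}|\le C\sqrt\ell$, and the remaining values contribute $O(n^{-5})$. So (14) holds for $G_j$ conditionally as well.

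Passing from $k+1$ to $k$ adds one independent observation outside $U$. It falls in a given cell $j'$ with probability $O(h)$. It then changes $G_j$ by $O(|\sigma|^{|j-j'|}/\sqrt m)$, and not at all if $|j-j'|>M$. Summing (14) over $j$ and $j'$ gives
$$|\Phi(k+1)-\Phi(k)|\le Ch\big(\sqrt{\ell/m}+\ell\chi\big).$$

Let $k_0=\lfloor n\pi_U\rfloor$. The covariance in (17) equals $E[(I_i-p_i)(\Phi(k_U)-\Phi(k_0))]$. By Lemma 3(b), $E[(I_i+p_i)|k_U-k_0|]\le Ch\ell\sqrt m$. The sum of the covariances is therefore
$$O\big(h\ell^{3/2}+h\sqrt m\,\ell^2\chi\big)=o(\rho),$$
because $h\sqrt m\le\delta\le\ell^{-2}$. In the Gaussian case, which we mark by a superscript 0, the covariances vanish. We conclude that
$$P(\xi_n\le u)=e^{-\sum p_i}+o(\rho),\qquad H_N(u)=e^{-\sum p_i^0}+o(\rho).\tag{18}$$

*Step 4: shortening the windows.* For $i\ge3M$, define $\hat I_i$ like $I_i$, with $(i-D_0,i)$ in place of $[i-2M,i)$, and put $\hat p_i=E\hat I_i$. The difference $\hat I_i-I_i$ is the indicator of an event that requires exceedances at $i$ and at some $j\in[i-2M,i-D_0]$.

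By Lemma 2 and (5), we may assume that $|G_k-G_k^0|\le x$ for all $k$ outside a negligible event, where $x=C\omega/\sqrt\ell$. Suppose that $\hat I_i-I_i\ne\hat I_i^0-I_i^0$. Then $G_i^0>u-x$ and $G_j^0>u-x$ for some $j$ as above. Moreover, $|G_k^0-u|\le x$ for some $k\in[i-2M,i]$. By Lemma 3(c) and (d),
$$|(\hat p_i-p_i)-(\hat p_i^0-p_i^0)|\le C\ell^3\omega h^{16/9}+O(n^{-4})=o(h\rho),$$
where we used $\omega\ge h^{1/2}$.

Now $\hat p_i=P(G_J>u)-P(G_{J'}>u)$ with $J=[i-D_0+1,i+1]$ and $J'=[i-D_0+1,i]$. From (15) and (16),
$$p_i-p_i^0=\frac{e^{-u^2/2}}\pi\int_i^{i+1}(Q+R)v\,dt+o(h\rho).$$
Lemmas 3(c) and 4(b) also give $p_i^0\sim\bar ve^{-u^2/2}/\pi$. The omitted cells contribute $O(h\ell)$ to the sums. Hence $\sum p_i^0=\Lambda+o(1)$, and substitution in (18) proves the theorem. ∎

**Proof of Theorem 2.** (a) By Theorem 1, $\Lambda(u_\gamma)\to-\log\gamma$, and the upper bound follows from (3).

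For the lower bound write $\mathcal E=\mathcal E_n(N,u)$. We may assume condition 3) with a sufficiently large compact set, since otherwise $\mathcal E\ge c$ by monotonicity in $u$. Let
$$\mathcal A(f)=\frac1{N\bar v}\int_0^N(Q+R)v\,dt.$$
For $f_0\equiv1$ we have $b=0$, so $\mathcal A(f_0)\asymp\ell^3/m$. Any two coverage probabilities differ by at most $2\mathcal E$. Thus (3) gives
$$|\mathcal A(f)-\mathcal A(f_0)|\le C\mathcal E+o(\rho),\qquad f\in\mathcal F_\alpha.\tag{19}$$
We apply (19) to three densities, each of which lies in $\mathcal F_\alpha$ when $c_*$ is small.

First let $f_1(x)=1+c_*(x-1/2)$. The function $ES_n'(ht)-f_1(ht)$ is a spline with zero cell means. As in Lemma 1, it decays geometrically away from the endpoints. Since $R\ge0$, and since $\kappa$ and $v$ are periodic,
$$\mathcal A(f_1)\ge\mathcal A(f_0)\int_0^1\frac{dx}{f_1(x)}-o(\rho).$$
The integral exceeds 1, so $\ell^3/m\le C\mathcal E+o(\rho)$.

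Next let $f_2(x)=1+c_*h^\alpha\sin(2\pi Nx)$. Then $ES_n'\equiv1$, so $|b(t)|\ge c\delta|\sin2\pi t|$. Hence $\mathcal A(f_2)\ge c\ell\delta^2-C\ell^3/m$, and it follows that $\omega^2\le C\mathcal E+o(\rho)$. This settles the case $\alpha=1$, in which $\ell\zeta^2=\delta^2$.

Finally let $\alpha<1$ and take the Weierstrass density $f_*$. It is Hölder of order $\alpha$, because $\sum_k2^{-k\alpha}\min(1,2^ky)\le Cy^\alpha$. For small $y>0$ choose $k$ with $1/4<2^ky\le1/2$. The Fourier coefficient of the periodic function $f_*(\cdot+y)-f_*$ at frequency $2^k$ has modulus at least $cy^\alpha$. Therefore
$$\int_0^{1-y}|f_*(x+y)-f_*(x)|\,dx\ge cy^\alpha.$$
We have $2R(t)\ge u|b(t+s)-b(t)|-Cu^2s^2$ and $R\ge0$. Take $s=c_1\zeta$ with $c_1$ small and fixed. By (4),
$$\frac1N\int_0^NR\,dt\ge cu\delta s^\alpha-Cu\delta(s+h^\alpha s^\alpha)-Cu^2s^2\ge c\ell\zeta^2.\tag{20}$$
Thus $\rho\le C\mathcal E+o(\rho)$, which proves (a).

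(c) Under the assumptions of (c), $\ell\delta^2=o(\ell\zeta^2)$. The weighted average of $Q$ is at least $c\ell^3/m-C\ell\delta^2$. Together with (20) this gives $\mathcal A(f_*)\asymp\rho$, and (3) completes the proof.

(b) We have $\delta^2=m^{1+2\alpha}n^{-2\alpha}$. So $\ell^3/m$ decreases in $m$, while the other terms of $\rho$ increase. For $\alpha<1$, the terms $\ell^3/m$ and $\ell\zeta^2$ are equal when $m^{3+\alpha}=n^{2\alpha}\ell^{5-2\alpha}$, and $\ell\delta^2$ is then of smaller order. For $\alpha=1$, the terms $\ell^3/m$ and $\ell\delta^2$ are equal when $m^2=n\ell$. In both cases condition 2) holds at this $m$, and the least value of $\rho$ has order $\Delta_n$.

By (a), it remains to prove the lower bound for those $n$ with $\delta>\ell^{-2}$. For them $m\ge n^c$. For an integer $k\ge1$ let
$$f_3(x)=1+\theta\sin(2\pi kNx),\qquad\theta=c_*(h/k)^\alpha.$$
This density lies in $\mathcal F_\alpha$ and has the same cell probabilities as $f_0$. We may therefore compute the statistics $\xi_n^{(0)}$ and $\xi_n^{(3)}$ for $f_0$ and $f_3$ from the same counts.

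If $N<n^{1/4}$, take $k=1$. Then $\delta\ge n^{1/8}$ and $\xi_n^{(3)}\ge c\delta-\xi_n^{(0)}$. By Lemma 2, $\xi_n^{(0)}\le\ell$ with probability tending to one. So for every $u$, either the coverage of $f_0$ is close to one or the coverage of $f_3$ is close to zero. Hence $\mathcal E\ge c$.

Now let $N\ge n^{1/4}$. For $f_0$, the coupling error in Lemma 2 is $O(n^{-c})$. The assertions about $\eta$ in Theorem 1 and Lemma 3(a) involve only $N$, and remain valid because $\ell\asymp\log N$. So we may again assume condition 3).

Take $k=\lceil\ell^3\rceil$. Suppose that the maximum $\xi_n^{(0)}$ is attained in $[1,N-1]$. The process has zero derivative there, and its second derivative is at most $C\xi_n^{(0)}$ in modulus. Within distance $1/k$ there is a point at which $\sin(2\pi kt)$ equals minus the sign of the peak. At that point we obtain
$$\xi_n^{(3)}\ge(1+\theta)^{-1/2}\big\{(1-Ck^{-2})\xi_n^{(0)}+c\delta k^{-\alpha}\big\}.$$
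Here $\delta k^{-\alpha}\ge c\ell^{-5}$, while $uk^{-2}+u\theta=o(\ell^{-5})$. Hence, with $x=c\ell^{-5}$ and $c$ small, $\xi_n^{(0)}>u-x$ implies $\xi_n^{(3)}>u$, unless the maximum lies in an end cell. Lemmas 2 and 3(a) give
$$2\mathcal E\ge H_N(u-x/4)-H_N(u-3x/4)-O(n^{-c}).$$

By Prékopa's theorem $H_N$ is log-concave. Since $H_N=e^{-\Lambda}+o(1)$, we have $\log H_N(u+1/u)-\log H_N(u)\ge c$. The slope of $\log H_N$ to the left of $u$ is therefore at least $cu$. It follows that $\mathcal E\ge c\ell^{-5}\ge c\Delta_n$. ∎

Thus, for $N=o(n/\log^3n)$, no nonrandom calibration of this band improves on the order $\Delta_n$, and calibration by the Gaussian process of [5] attains it.

## 4. References

[1] N. V. Smirnov, "On the Construction of Confidence Regions for the Density of Distribution of Random Variables," *Doklady Akademii Nauk SSSR*, Vol. 74, 1950, pp. 189-191.

[2] P. J. Bickel and M. Rosenblatt, "On Some Global Measures of the Deviations of Density Function Estimates," *The Annals of Statistics*, Vol. 1, 1973, pp. 1071-1095.

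[3] L. I. Boneva, D. Kendall and I. Stefanov, "Spline Transformations: Three New Diagnostic Aids for the Statistical Data-Analyst," *Journal of the Royal Statistical Society, Series B*, Vol. 33, 1971, pp. 1-71.

[4] K. S. Lii, "A Global Measure of a Spline Density Estimate," *The Annals of Statistics*, Vol. 6, 1978, pp. 1138-1148.

[5] M. S. Muminov and Kh. Soatov, "A Note on Spline Estimator of Unknown Probability Density Function," *Open Journal of Statistics*, Vol. 1, 2011, pp. 157-160.

[6] M. S. Muminov, "On Approximating the Probability of a Large Excursion of a Nonstationary Gaussian Process," *Siberian Mathematical Journal*, Vol. 51, 2010, pp. 144-161.

[7] V. D. Konakov and V. I. Piterbarg, "On the Convergence Rate of Maximal Deviation Distribution for Kernel Regression Estimates," *Journal of Multivariate Analysis*, Vol. 15, 1984, pp. 279-294.

[8] V. Chernozhukov, D. Chetverikov and K. Kato, "Anti-Concentration and Honest, Adaptive Confidence Bands," *The Annals of Statistics*, Vol. 42, 2014, pp. 1787-1818.

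[9] V. Konakov, V. Panov and V. Piterbarg, "Extremes of Gaussian Non-Stationary Processes and Maximal Deviation of Projection Density Estimates," arXiv:2005.11249.

[10] P. Hall, "Effect of Bias Estimation on Coverage Accuracy of Bootstrap Confidence Intervals for a Probability Density," *The Annals of Statistics*, Vol. 20, 1992, pp. 675-694.

[11] S. Calonico, M. D. Cattaneo and M. H. Farrell, "Coverage Error Optimal Confidence Intervals for Local Polynomial Regression," *Bernoulli*, Vol. 28, 2022, pp. 2998-3022.

[12] Y. Koike, "High-Dimensional Bootstrap and Asymptotic Expansion," arXiv:2404.05006.

[13] Das, "High-Dimensional Edgeworth Expansion and Bootstrap Coverage for Componentwise Self-Normalized Sums," arXiv:2612.33613.

[14] M. Jirak and D. Peer, "Edgeworth Expansions for High-Dimensional Maxima: Higher-Order Inference from Pooled Moments," arXiv:2612.50355.

[15] J.-J. Moreau, "Proximité et Dualité dans un Espace Hilbertien," *Bulletin de la Société Mathématique de France*, Vol. 93, 1965, pp. 273-299.

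[16] J. Kim and D. Pollard, "Cube Root Asymptotics," *The Annals of Statistics*, Vol. 18, 1990, pp. 191-219.

[17] H. Hotelling, "Tubes and Spheres in n-Spaces, and a Class of Statistical Problems," *American Journal of Mathematics*, Vol. 61, 1939, pp. 440-460.

[18] R. Arratia, L. Goldstein and L. Gordon, "Two Moments Suffice for Poisson Approximations: The Chen-Stein Method," *The Annals of Probability*, Vol. 17, 1989, pp. 9-25.

[19] A. Prékopa, "On Logarithmic Concave Measures and Functions," *Acta Scientiarum Mathematicarum*, Vol. 34, 1973, pp. 335-343.

[20] H. Ota, "Sharp Bounds for Near-Maximizers of Gaussian Processes," arXiv:2611.16233.

[21] J. Komlós, P. Major and G. Tusnády, "An Approximation of Partial Sums of Independent RV's, and the Sample DF. I," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, Vol. 32, 1975, pp. 111-131.
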